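# The Optimal Sample Complexity of Fine-grained PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fine-grained PAC learning, a learner over $k$ labels must bring each of $r$ cost-sensitive losses within $\epsilon$ of a prescribed threshold. Bressan et al. (COLT 2025) showed that this is possible exactly when certain $J$-cube dimensions of the class are finite. Their bounds on the sample complexity differ by a factor exponential in $k$ and by a factor $1/\epsilon$. We close both gaps. If the relevant dimensions are at most $d$, then for $r\ge2$ and small $\epsilon,\delta$ the worst-case sample complexity is
$$\Theta\left(\frac{2^k d}{\sqrt k\,\epsilon}+\frac{\min\{k^2,\log r\}+\log(1/\delta)}{\epsilon^2}\right),$$
with universal constants. We also determine the optimal rates for a single objective and for the population-driven loss. The exponential factor comes from measuring each label set separately: with a dimension $b$ that treats the sets jointly, the first term becomes $\mathcal O(kb/\epsilon)$. Our main tool is a recursive rule that eliminates a label from every set in a given family at once, with no logarithmic dependence on the sample size.

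**Keywords:** Multiclass learning, multi-objective learning, sample complexity, list learning

## 1. Introduction

A class that is not PAC learnable may still admit useful guarantees, such as a good trade-off between different kinds of mistakes. Bressan et al. (2025a) study such guarantees through $(\boldsymbol w,\boldsymbol z)$-learning, where $\boldsymbol w$ is a vector of $r$ costs over $k$ labels and $\boldsymbol z$ is a vector of thresholds. They prove that a class is $(\boldsymbol w,\boldsymbol z)$-learnable if and only if its $J$-cube dimension is finite for every label set $J$ on which random guessing cannot meet the thresholds.

The number of examples required is less well understood. Suppose there are $N<2^k$ such sets, each of dimension at most $d$. Theorem 5 of Bressan et al. (2025a) states the upper bound
$$\mathcal O\left(\frac{N(d+\log(N/\delta))}{\epsilon}+\frac{k+\log(1/\delta)}{\epsilon^2}\right)\tag{1}$$
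and the lower bound $\Omega((d+\log(1/\delta))/\epsilon)$. The authors ask whether the exponential dependence on $k$ is necessary, whether the $1/\epsilon^2$ term is necessary, and whether another dimension can recover known multiclass bounds.

We answer the first two questions with matching upper and lower bounds. The coefficient of $d/\epsilon$ is $\Theta(2^k/\sqrt k)$, even for one objective. A $1/\epsilon^2$ term is necessary as soon as there are two objectives, and its coefficient is $\Theta(\min\{k^2,\log r\}+\log(1/\delta))$. For the third question, we bound the sample complexity of every class by a single *box dimension*. This bound is polynomial in $k$, and for the zero-one loss it gives the known rate in terms of the Natarajan dimension.

Our results also correct (1). The proof of Theorem 12 of Bressan et al. (2025a) identifies conditioning on the event "the list computed at $x$ is $J$" with conditioning on "$y\in J$". These can differ when lists overlap. Indeed, we construct instances that need $\Omega(k^2/\epsilon^2)$ examples, so (1) fails as $\epsilon\to0$ when $r$ is unrestricted. When $\log r=\mathcal O(k)$, the bound (1) is true and follows from ours. The characterization of learnability is unaffected.

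The main technical step is to learn a list of labels that contains no member of a given family of forbidden sets. Counting shattered configurations, as Alon et al. (2021) and Hanneke et al. (2026a) do in related problems, costs a logarithm of the sample size. We count only configurations located on the mistakes of a preliminary rule, and we obtain that rule recursively. This removes the logarithm. We then turn lists into labels through Blackwell approachability, which requires no estimate of a label distribution.

**Organization.** Section 1.1 states the results. Section 2 constructs the list learner. Section 3 derives the general upper bound and states the matching lower bounds. Section 4 treats the population-driven loss. Sections 5 and 6 cover open problems and related work. The appendices contain the deferred proofs.

### 1.1. Main results

We use the model of Bressan et al. (2025a). Let $\mathcal Y=[k]$ with $k\ge2$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. A *cost* is a function $w:\mathcal Y^2\to[0,1]$ that vanishes on the diagonal. Its first argument is the prediction, and we extend it bilinearly to distributions. Fix costs $\boldsymbol w=(w_1,\dots,w_r)$ and thresholds $\boldsymbol z\in[0,1]^r$.

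Predictors may be randomized, and $L^{\boldsymbol w}_{\mathcal D}(h)=\mathbb E[\boldsymbol w(h(x),y)]$ averages over both $(x,y)\sim\mathcal D$ and the randomness of $h$. A sample or distribution is *realizable* if its labels agree with some member of $\mathcal H$. Vector inequalities are coordinate-wise, and $\Delta_J$ is the set of distributions on $J$. We make the usual measurability assumptions; all our lower bounds use countable domains.

**Definition 1 (Sample complexity)** *The number $m_{\mathcal H}^{\boldsymbol w,\boldsymbol z}(\epsilon,\delta)$ is the least $m$ for which some learner, given $m$ i.i.d. examples from any realizable $\mathcal D$, returns with probability at least $1-\delta$ a predictor $h$ with $L^{\boldsymbol w}_{\mathcal D}(h)\le\boldsymbol z+\epsilon\mathbf 1$.*

**Definition 2 (Obstructions and cube dimensions)** *A set $J\subseteq\mathcal Y$ is* attainable *if for every $\boldsymbol q\in\Delta_J$ there is $\boldsymbol p\in\Delta_{\mathcal Y}$ with $\boldsymbol w(\boldsymbol p,\boldsymbol q)\le\boldsymbol z$. An* obstruction *is an inclusion-minimal set that is not attainable, and $\mathcal M(\boldsymbol w,\boldsymbol z)$ is the family of obstructions. The $J$-cube dimension $d_J(\mathcal H)$ is the supremum of $|X|$ over finite $X\subseteq\mathcal X$ with $J^X\subseteq\mathcal H_{|X}$. We set*
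$$d_{\boldsymbol w,\boldsymbol z}(\mathcal H)=\max_{J\in\mathcal M(\boldsymbol w,\boldsymbol z)}d_J(\mathcal H),$$
*with value $0$ if there are no obstructions.*

Attainability is the $J$-dice attainability of Bressan et al. (2025a,b). It passes to subsets, so a set is attainable exactly when it contains no obstruction. Every obstruction has at least two labels. Since $d_J$ can only decrease as $J$ grows, $d_{\boldsymbol w,\boldsymbol z}$ is also the maximum over all non-attainable sets, which is the parameter in (1).

Let $m^*(k,d,r,\epsilon,\delta)$ be the supremum of $m_{\mathcal H}^{\boldsymbol w,\boldsymbol z}(\epsilon,\delta)$ over all instances with $k$ labels, $r$ objectives and $d_{\boldsymbol w,\boldsymbol z}(\mathcal H)\le d$. All asymptotic notation below hides universal constants only.

**Theorem 3 (Optimal sample complexity)** *There is a constant $c>0$ such that, for all $k\ge2$, $d\ge1$, $0<\epsilon\le c/k^2$ and $0<\delta\le c$,*
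$$m^*(k,d,r,\epsilon,\delta)=\begin{cases}\Theta\left(\dfrac{2^kd}{\sqrt k\,\epsilon}+\dfrac{\log(1/\delta)}{\epsilon}\right)&\text{if }r=1,\\[3mm]\Theta\left(\dfrac{2^kd}{\sqrt k\,\epsilon}+\dfrac{\min\{k^2,\log r\}+\log(1/\delta)}{\epsilon^2}\right)&\text{if }r\ge2.\end{cases}$$

The upper bounds hold for all $\epsilon,\delta\le1/2$. Only the lower bound on the first term uses $\epsilon\le c/k^2$, and Section 5 shows that some restriction of this kind is needed.

The upper bounds come from a stronger statement about individual classes. It uses a dimension in the style of Natarajan's, where the label set may change from point to point. This is the analogue for obstructions of the product-shattering of Hanneke et al. (2026a).

**Definition 4 (Box dimension)** *Let $\mathcal M$ be a family of subsets of $\mathcal Y$, each of size at least two. The* box dimension *$b_{\mathcal M}(\mathcal H)$ is the supremum of all $n$ for which there are $x_1,\dots,x_n\in\mathcal X$ and $J_1,\dots,J_n\in\mathcal M$ with*
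$$J_1\times\dots\times J_n\subseteq\{(h(x_1),\dots,h(x_n)):h\in\mathcal H\}.$$

The points $x_i$ are necessarily distinct. Grouping them by their sets $J_i$ gives $\max_{J\in\mathcal M}d_J\le b_{\mathcal M}\le\sum_{J\in\mathcal M}d_J$. Define
$$\Psi_{\mathcal M}(\mathcal H)=\min\Big\{\sum_{J\in\mathcal M}d_J(\mathcal H),\ \ b_{\mathcal M}(\mathcal H)\log_2(8|\mathcal M|)\Big\},\qquad\Psi_\emptyset(\mathcal H)=0 .$$

**Theorem 5 (Upper bound for every class)** *Let $\mathcal M=\mathcal M(\boldsymbol w,\boldsymbol z)$. For all $\epsilon,\delta\in(0,1/2]$,*
$$m_{\mathcal H}^{\boldsymbol w,\boldsymbol z}(\epsilon,\delta)=\mathcal O\left(\frac{\Psi_{\mathcal M}(\mathcal H)}{\epsilon}+\frac{\min\{k^2,\log r\}+\log(1/\delta)}{\epsilon^2}\right).$$
*For $r=1$ the bound improves to $\mathcal O((\Psi_{\mathcal M}(\mathcal H)+\log(1/\delta))/\epsilon)$.*

Since $|\mathcal M|<2^k$, the first term is always $\mathcal O(k\,b_{\mathcal M}/\epsilon)$. For the zero-one cost with $z=0$, the obstructions are the pairs of labels and $b_{\mathcal M}$ is the Natarajan dimension $d_N$. Theorem 5 then gives $\mathcal O((d_N\log k+\log(1/\delta))/\epsilon)$, the rate that follows from Daniely and Shalev-Shwartz (2014) and Aden-Ali et al. (2023).

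**Population-driven loss.** This loss $\boldsymbol w^{\mathrm p}$ has one objective per label, namely $w_i^{\mathrm p}(\hat y,y)=\mathbb I\{y=i,\ \hat y\ne i\}$. Theorem 7 of Bressan et al. (2025a) gives for it the bound $\mathcal O(k^2(d+\log(k/\delta))/\epsilon+(k+\log(1/\delta))/\epsilon^2)$. The optimal rate turns out to be bounded independently of $k$.

**Theorem 6** *There is a constant $c>0$ such that, for all $k\ge2$, $d\ge1$ and $\epsilon,\delta\in(0,c]$,*
$$\sup_{\mathcal H,\boldsymbol z\,:\,d_{\boldsymbol w^{\mathrm p},\boldsymbol z}(\mathcal H)\le d}m_{\mathcal H}^{\boldsymbol w^{\mathrm p},\boldsymbol z}(\epsilon,\delta)=\Theta\left(\frac{d\min\{k,1/\epsilon\}}{\epsilon}+\frac{\log(1/\delta)}{\epsilon^2}\right).$$

## 2. Simultaneous Elimination

In this section $\mathcal M$ is any nonempty family of label sets of size at least two. A list $F\subseteq\mathcal Y$ is *$\mathcal M$-free* if it contains no member of $\mathcal M$. We want to learn an $\mathcal M$-free list that contains the true label. For $\mathcal M=\{J\}$ this is the $J$-elimination problem of Bressan et al. (2025a).

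A *list rule* $A$ maps a realizable sample $S$ and a point $x$ to a random list $A(S,x)$, whose law does not depend on the order of $S$. The rule is $\mathcal M$-free if all its lists are. For $S=((x_i,y_i))_{i\le n}$, let $S_{-i}$ be $S$ without its $i$-th example, and define
$$\mathrm{loo}(A,S)=\sum_{i=1}^n\mathbb P\big[y_i\notin A(S_{-i},x_i)\big].$$

**Theorem 7 (Simultaneous elimination)** *If $b=b_{\mathcal M}(\mathcal H)$ is finite, there is an $\mathcal M$-free list rule $A$ with $\mathrm{loo}(A,S)\le4b\log_2(8|\mathcal M|)$ for every realizable $S$.*

**Proof** If $b=0$, the list $\{h(x):h\in\mathcal H\}$ is $\mathcal M$-free and always contains the true label. Assume $b\ge1$ and let $K=4b\log_2(8|\mathcal M|)$. By induction on $n$, we define $A$ on training samples of size $n-1$ and prove $\mathrm{loo}(A,S)\le K$ for $|S|=n$.

For $n\le2$ the empty list suffices. For $n\ge3$ let $n_0=\lfloor n/2\rfloor$ and $\ell=\lceil n/2\rceil$, so that $\ell\le n_0+1<n$.

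*The rule.* Take $n_0$ preliminary slots and $\ell$ main slots, the latter numbered $1,\dots,\ell$. Put the test point in a uniformly random main slot $t$. Fill all other slots with the training examples in uniformly random order. Let $S_0$ be the sample in the preliminary slots, and write $(x_j,y_j)$ for the example in main slot $j$. Only $y_t$ is unknown to the rule.

For every $j\in[\ell]$, independently draw a fallback list $F_j=A(S_0,x_j)$. Define
$$W=\{j\in[\ell]:y_j\notin F_j\},\qquad\mathcal H_j=\{h\in\mathcal H:h(x_i)=y_i\text{ for }1\le i\le j\}.$$
A *box* with support $I\subseteq[\ell]$ is a tuple $B=(J_i)_{i\in I}$ of members of $\mathcal M$. A class *realizes* $B$ if its restriction to $(x_i)_{i\in I}$ contains $\prod_{i\in I}J_i$. In particular, the empty box is realized exactly by the nonempty classes.

Let $\mathcal C_t$ be the set of boxes that are realized by $\mathcal H_{t-1}$ and have support inside $\{j\in W:j>t\}$. This set contains the empty box, and it can be computed without $y_t$. The rule draws $B$ uniformly from $\mathcal C_t$ and forms
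$$Y_{t,B}=\big\{y\in\mathcal Y:\ \{h\in\mathcal H_{t-1}:h(x_t)=y\}\text{ realizes }B\big\}.$$
It returns $Y_{t,B}$ if this list is $\mathcal M$-free, and $F_t$ otherwise. In both cases the output is $\mathcal M$-free.

*The potential.* Fix a realizable $S$ of size $n$, and leave out a uniformly random example. The rule then arranges $S$ uniformly at random in the $n$ slots, and $t$ is uniform and independent of the arrangement. Condition on the arrangement and on $F_1,\dots,F_\ell$. Let $e_t$ be the conditional probability that the output misses $y_t$ when the test slot is $t$. Then
$$\mathrm{loo}(A,S)=\frac n\ell\,\mathbb E\sum_{t=1}^\ell e_t\le2\,\mathbb E\sum_{t=1}^\ell e_t.\tag{2}$$

For $0\le t\le\ell$, let $\mathcal B_t$ be the set of boxes that are realized by $\mathcal H_t$ and have support inside $\{j\in W:j>t\}$. We have $\mathcal B_t\subseteq\mathcal C_t\subseteq\mathcal B_{t-1}$ and $|\mathcal B_\ell|=1$. The output can miss $y_t$ only in the following two cases.

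The first case is $y_t\notin Y_{t,B}$, which is equivalent to $B\notin\mathcal B_t$. Its probability is
$$1-\frac{|\mathcal B_t|}{|\mathcal C_t|}\le\log_2\frac{|\mathcal C_t|}{|\mathcal B_t|}.$$

The second case is that $Y_{t,B}$ contains some $J\in\mathcal M$ and $t\in W$. Call its probability $\rho$. For each such $B$, extend $B$ by placing $J$ in slot $t$. By the definition of $Y_{t,B}$, the extended box is realized by $\mathcal H_{t-1}$. Since $t\in W$, it lies in $\mathcal B_{t-1}\setminus\mathcal C_t$. Distinct boxes have distinct extensions, so $|\mathcal B_{t-1}|\ge(1+\rho)|\mathcal C_t|$. As $\rho\in[0,1]$,
$$\rho\le\log_2(1+\rho)\le\log_2\frac{|\mathcal B_{t-1}|}{|\mathcal C_t|}.$$

Adding the two cases gives $e_t\le\log_2(|\mathcal B_{t-1}|/|\mathcal B_t|)$. Hence $\sum_te_t\le\log_2|\mathcal B_0|$.

*The recursion.* A box realized by $\mathcal H$ has support of size at most $b$. Therefore
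$$|\mathcal B_0|\le\sum_{j\le b}\binom{|W|}{j}|\mathcal M|^j\le(8|\mathcal M|)^b\sum_j\binom{|W|}j8^{-j}=(8|\mathcal M|)^b(9/8)^{|W|}.$$
Since $(9/8)^4<2$, we get $\log_2|\mathcal B_0|\le K/4+|W|/4$.

It remains to bound $\mathbb E|W|$. Fix $j$, and condition only on which $n_0+1$ examples occupy the preliminary slots and main slot $j$. Each of them is equally likely to be in slot $j$, so the induction hypothesis gives $\mathbb P[j\in W]\le K/(n_0+1)$. Thus $\mathbb E|W|\le K$, and (2) yields $\mathrm{loo}(A,S)\le2(K/4+K/4)=K$. ∎

**Corollary 8** *If $\Psi_{\mathcal M}(\mathcal H)$ is finite, some $\mathcal M$-free list rule has $\mathrm{loo}(A,S)\le12\,\Psi_{\mathcal M}(\mathcal H)$ for every realizable $S$.*

**Proof** Theorem 7 for the family $\{J\}$ gives a rule $A_J$ with $\mathrm{loo}(A_J,S)\le12d_J(\mathcal H)$. The intersection of these lists over $J\in\mathcal M$ is $\mathcal M$-free, and its leave-one-out count is at most $12\sum_Jd_J(\mathcal H)$. Use this rule or the rule of Theorem 7 for $\mathcal M$, whichever has the smaller bound. ∎

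To obtain a high-probability bound we use the suffix averaging of Aden-Ali et al. (2023). Let $S_{<t}$ denote the first $t-1$ examples of $S$. Given a sample $S$ of size $2n$, the *averaged predictor* of $A$ is $\Lambda(x)=A(S_{<t},x)$, where $t$ is drawn uniformly from $\{n+1,\dots,2n\}$ at each evaluation. Appendix A gives their argument in the form that we need.

**Lemma 9** *Let $Y\subseteq\mathcal Y$. Suppose that $\sum_{i:y_i\in Y}\mathbb P[y_i\notin A(S_{-i},x_i)]\le K$ for every realizable $S$. Then for every realizable $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^{2n}$,*
$$\mathbb P_{(x,y)\sim\mathcal D,\,\Lambda}\big[y\in Y\setminus\Lambda(x)\big]\le\frac{4(K+\ln(1/\delta))}n.$$

## 3. Fine-grained Sample Complexity

We next turn attainable lists into labels. For every weighting of the objectives, an attainable list has a minimax prediction that meets the weighted threshold. Bressan et al. (2025b) show that learners for all such weightings can be combined into a multi-objective learner. Here we update one weight vector, shared by all lists, after each example. As a result, the number of possible lists does not enter the bound.

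**Lemma 10 (From lists to labels)** *Let $\Lambda$ be a fixed randomized list predictor whose lists are all attainable. Let $\delta\le1/2$, and define*
$$\mu_i=\mathbb E_{(x,y)\sim\mathcal D,\,\Lambda}\Big[\mathbb I\{y\notin\Lambda(x)\}\max_{\hat y}w_i(\hat y,y)\Big].$$
*From $T$ i.i.d. examples one can construct a predictor $h$ such that, with probability at least $1-\delta$,*
$$L_{\mathcal D}^{w_i}(h)\le z_i+\mu_i+\mathcal O\Big(\sqrt{(\kappa+\ln(1/\delta))/T}\Big)\quad\text{for all }i,$$
*where $\kappa=\min\{k^2,\ln r\}$. For $\boldsymbol w=\boldsymbol w^{\mathrm p}$ one may take $\kappa=1$. For $r=1$ the bound $z_1+\mu_1$ is achieved with no examples.*

**Proof** Let $\boldsymbol\lambda\in\mathbb R_{\ge0}^r$ and let $F$ be attainable. By the minimax theorem there is $\boldsymbol p(\boldsymbol\lambda,F)\in\Delta_{\mathcal Y}$ with
$$\boldsymbol\lambda\cdot\boldsymbol w(\boldsymbol p(\boldsymbol\lambda,F),y)\le\boldsymbol\lambda\cdot\boldsymbol z\quad\text{for all }y\in F.$$
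Let $h_{\boldsymbol\lambda}$ be the predictor that draws its label from $\boldsymbol p(\boldsymbol\lambda,\Lambda(x))$. For $r=1$, the predictor $h_1$ proves the claim.

Otherwise we run $T$ rounds. In round $t$ we choose $\boldsymbol\lambda_t$ as a function of the past, take a new example $(x_t,y_t)$, and draw $F_t=\Lambda(x_t)$. Viewing costs as $k\times k$ matrices, we set
$$G_t=\mathbb I\{y_t\in F_t\}\;\boldsymbol p(\boldsymbol\lambda_t,F_t)\,\boldsymbol e_{y_t}^{\top},\qquad v_{t,i}=\langle w_i,G_t\rangle.$$
The entries of $G_t$ are nonnegative and sum to at most $1$. Whether or not $y_t\in F_t$, we have
$$\boldsymbol\lambda_t\cdot(\boldsymbol v_t-\boldsymbol z)\le0.\tag{3}$$
The output $h$ is the uniform mixture of $h_{\boldsymbol\lambda_1},\dots,h_{\boldsymbol\lambda_T}$. Write $\mathbb E_t$ for expectation given the rounds before $t$. Then
$$L^{w_i}_{\mathcal D}(h)\le\mu_i+\bar v_i+\xi_i,\quad\text{where}\quad\bar{\boldsymbol v}=\frac1T\sum_t\boldsymbol v_t,\quad\boldsymbol\xi=\frac1T\sum_t(\mathbb E_t\boldsymbol v_t-\boldsymbol v_t).$$
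We bound $\bar{\boldsymbol v}$ and $\boldsymbol\xi$ under three choices of the weights.

*The bound with $\ln r$.* We may assume $T\ge\ln r$, since otherwise this bound is trivial. Let $\eta=\sqrt{\ln r/T}$ and use the exponential weights $\lambda_{t,i}=\exp(\eta\sum_{s<t}(v_{s,i}-z_i))$ (Freund and Schapire, 1997). By (3) and the inequality $e^u\le1+u+u^2$ for $|u|\le1$, the total weight grows by a factor of at most $1+\eta^2$ per round. Hence $\exp(\eta T(\bar v_i-z_i))\le re^{\eta^2T}$, which gives $\bar v_i\le z_i+2\eta$. By Azuma's inequality and a union bound, $\max_i\xi_i\le\sqrt{2\ln(r/\delta)/T}$ with probability at least $1-\delta$.

*The bound with $k^2$.* We use the projection strategy of Blackwell (1956) for the polyhedron
$$Z=\{G\in\mathbb R^{k\times k}:\langle w_i,G\rangle\le z_i\text{ for all }i\}.$$
Let $\bar G_t$ be the average of $G_1,\dots,G_t$, with $\bar G_0=0$, and let $a_t$ be its Euclidean distance from $Z$. In round $t$, let $\Pi$ be the projection of $\bar G_{t-1}$ onto $Z$. Since $0\in Z$, we have $\|\Pi\|_2\le\|\bar G_{t-1}\|_2\le1$.

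The optimality conditions for the projection give $\bar G_{t-1}-\Pi=\sum_i\lambda_{t,i}w_i$ for some $\boldsymbol\lambda_t\ge0$ supported on the constraints that are tight at $\Pi$. We use these weights. By (3),
$$\langle\bar G_{t-1}-\Pi,\ G_t-\Pi\rangle=\boldsymbol\lambda_t\cdot(\boldsymbol v_t-\boldsymbol z)\le0,$$
and so
$$t^2a_t^2\le\|(t-1)(\bar G_{t-1}-\Pi)+(G_t-\Pi)\|_2^2\le(t-1)^2a_{t-1}^2+4.$$
Thus $a_T\le2/\sqrt T$. Each $w_i$ has Euclidean norm at most $k$, so $\bar v_i\le z_i+2k/\sqrt T$.

Each $w_i$ is also a convex combination of matrices $U\in\{0,1\}^{k\times k}$. Apply Azuma's inequality to the variables $\langle U,G_t\rangle\in[0,1]$ for each of these $2^{k^2}$ matrices. With probability at least $1-\delta$, we get $\max_i\xi_i\le\sqrt{2(k^2+\ln(1/\delta))/T}$.

*The population-driven loss.* Here $\boldsymbol v_t$ has at most one nonzero coordinate, so $\|\boldsymbol v_t\|_2\le1$. Run the projection strategy in $\mathbb R^k$, with $\boldsymbol v_t$ in place of $G_t$ and $\boldsymbol e_i$ in place of $w_i$. This gives $\bar v_i\le z_i+2/\sqrt T$.

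By Pinelis (1994, Theorem 3.5), a sum of $T$ Euclidean martingale differences, each of norm at most $2$, has norm above $u$ with probability at most $2e^{-u^2/(8T)}$. Hence $\|\boldsymbol\xi\|_2\le\sqrt{8\ln(2/\delta)/T}$ with probability at least $1-\delta$. ∎

**Proof of Theorem 5** Assume $\Psi_{\mathcal M}$ is finite. If $\mathcal M$ is empty, let $\Lambda\equiv\mathcal Y$. Otherwise, apply Lemma 9 with $Y=\mathcal Y$ to the rule of Corollary 8. Using $\mathcal O((\Psi_{\mathcal M}+\log(1/\delta))/\epsilon)$ examples, we obtain a list predictor $\Lambda$ that, with probability at least $1-\delta/2$, has $\mu_i\le\epsilon/2$ for all $i$.

Its lists are $\mathcal M$-free, hence attainable. Apply Lemma 10 to fresh examples with failure probability $\delta/2$, choosing $T$ so that the last term is at most $\epsilon/2$. For $r=1$ this second stage uses no examples. ∎

**Lower bounds.** The following four statements are proved in Appendix B. In the first, exponentially many obstructions each hide $d$ occurrences of a rare label, and missing an occurrence has constant cost.

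**Proposition 11** *For all $k\ge2$ and $d\ge1$, there is a single-objective instance with $d_{w,z}(\mathcal H)\le d$ such that, for $\epsilon<1/(2304k^2)$ and $\delta\le1/4$,*
$$m_{\mathcal H}^{w,z}(\epsilon,\delta)\ge\binom{k-1}{\lfloor k/2\rfloor}\frac d{1152\,\epsilon}.$$

In the second, meeting all the objectives forces the learner to estimate many independent biases.

**Proposition 12** *For all $k\ge5$ and $r\ge2$, there is an instance with $d_{\boldsymbol w,\boldsymbol z}(\mathcal H)=0$ such that, for $\epsilon\le1/512$ and $\delta<1/16$,*
$$m_{\mathcal H}^{\boldsymbol w,\boldsymbol z}(\epsilon,\delta)\ge\frac{\min\{\lfloor k/5\rfloor^2,\lfloor\log_2r\rfloor\}}{2^{18}\epsilon^2}.$$

The third shows that balancing two kinds of errors already has quadratic cost.

**Proposition 13** *Let $k\ge2$, let $\boldsymbol w$ be either $(w_1^{\mathrm p},w_2^{\mathrm p})$ or $\boldsymbol w^{\mathrm p}$, and let $\boldsymbol z=\frac14\mathbf 1$. Then there are no obstructions. Moreover, for $\mathcal H=\{1,2\}^{\mathbb N}$ and $\epsilon\le1/20$,*
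$$m_{\mathcal H}^{\boldsymbol w,\boldsymbol z}(\epsilon,\delta)\ge\frac{\ln(1/(8\delta))}{400\,\epsilon^2}.$$

The last is a form of the classical bounds of Blumer et al. (1989) and Ehrenfeucht et al. (1989).

**Lemma 14** *Let $\mathcal H=\{1\}\times J_1\times\dots\times J_n$ be a class on $n+1$ points, where $n\ge1$ and each $|J_i|=2$. For $\epsilon\le1/16$ and $\delta<1/4$, achieving zero-one loss at most $\epsilon$ with probability $1-\delta$ requires at least $\max\{n,\ln(1/(2\delta))\}/(32\epsilon)$ examples.*

**Proof of Theorem 3** The obstructions form an antichain. By Sperner's theorem,
$$\Psi_{\mathcal M}\le d\binom k{\lfloor k/2\rfloor}=\mathcal O(2^kd/\sqrt k),$$
so Theorem 5 gives the upper bounds.

For the lower bounds it suffices to match each term separately. Repeating an objective does not change the problem, so $m^*$ is nondecreasing in $r$. Proposition 11 therefore matches the first term for every $r$. For $r=1$, Lemma 14 with $n=1$ matches $\log(1/\delta)/\epsilon$. For $r\ge2$, Proposition 13 matches $\log(1/\delta)/\epsilon^2$. Finally, $\min\{k^2,\log r\}/\epsilon^2$ is matched by Proposition 12 when $k\ge5$, and by Proposition 13 when $k\le4$. ∎

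## 4. Population-Driven Cost

Lemma 14 of Bressan et al. (2025a) states that a label set is attainable for $(\boldsymbol w^{\mathrm p},\boldsymbol z)$ if and only if $\sqrt{z_i}+\sqrt{z_j}\ge1$ for all distinct $i,j$ in the set. Thus all obstructions are pairs. We use two further facts: objective $i$ is harmed only when label $i$ is wrongly eliminated, and labels of probability at most $\epsilon$ can be ignored.

**Proof of Theorem 6** *Upper bound.* The learner has three stages, each with fresh examples and failure probability at most $\delta/3$.

First, draw $\mathcal O(\log(1/(\epsilon\delta))/\epsilon)$ examples, and let $Y_0$ be the set of labels with empirical frequency at least $\epsilon/2$. Then $|Y_0|\le\min\{k,2/\epsilon\}$. At most $1/\epsilon$ labels have probability above $\epsilon$. By the Chernoff bound and a union bound, $Y_0$ contains all of them. On this event, every predictor has $w_i^{\mathrm p}$-loss at most $\epsilon$ for all $i\notin Y_0$.

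Second, for each obstruction $J\subseteq Y_0$ take the rule $A_J$ from the proof of Corollary 8, and define
$$A(S,x)=Y_0\setminus\bigcup_J\big(J\setminus A_J(S,x)\big).$$
This list contains no obstruction. A label $i\in Y_0$ can be removed only by the fewer than $|Y_0|$ rules $A_J$ with $i\in J$. Hence Lemma 9 applies with $Y=\{i\}$ and $K=12d|Y_0|$. The averaged predictor is the same for every $i$. By a union bound, $\mathcal O((d|Y_0|+\log(1/(\epsilon\delta)))/\epsilon)$ examples suffice to ensure
$$\mu_i=\mathbb P[y=i,\ i\notin\Lambda(x)]\le\epsilon/2\quad\text{for all }i\in Y_0.$$

Third, apply Lemma 10 with $\kappa=1$ and $T=\mathcal O(\log(1/\delta)/\epsilon^2)$. The loss is then at most $z_i+\epsilon$ for every $i\in Y_0$. Adding the sample sizes proves the upper bound, since $\log(1/(\epsilon\delta))/\epsilon=\mathcal O(\log(1/\delta)/\epsilon^2)$.

*Lower bound.* Proposition 13 gives the second term. For the first, let $\boldsymbol z=\mathbf 0$ and $k'=\min\{k,\lfloor1/(16\epsilon)\rfloor\}\ge2$. Take the class of Lemma 14 in which every pair from $[k']$ occurs exactly $d$ times among the $J_i$. Its cube dimension is at most $d$ for every pair.

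A predictor whose objectives are all at most $\epsilon$ has zero-one loss at most $k'\epsilon\le1/16$. The learner therefore needs at least $d\binom{k'}2/(32k'\epsilon)=d(k'-1)/(64\epsilon)$ examples. ∎

## 5. Discussion and Open Problems

**Coarse accuracy.** Large obstructions matter only when $\epsilon$ is small. This follows from the sparsification argument of Althöfer (1994) and Lipton and Young (1994).

**Proposition 15** *Theorem 5 remains true if $\mathcal M$ is replaced by the family of obstructions of size at most $t=\lceil2\ln(2k)/\epsilon^2\rceil$.*

**Proof** Let $z_i'=\min\{1,z_i+\epsilon/2\}$, and suppose that $F$ is not attainable for $\boldsymbol z'$. By the minimax theorem there are $\boldsymbol q\in\Delta_F$ and $\boldsymbol\alpha\in\Delta_{[r]}$ such that $\boldsymbol\alpha\cdot\boldsymbol w(\hat y,\boldsymbol q)>\boldsymbol\alpha\cdot\boldsymbol z+\epsilon/2$ for every $\hat y$.

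Let $\hat{\boldsymbol q}$ be the empirical distribution of $t$ draws from $\boldsymbol q$. By Hoeffding's inequality, with probability at least $1-ke^{-t\epsilon^2/2}>0$ we have $\boldsymbol\alpha\cdot\boldsymbol w(\hat y,\hat{\boldsymbol q})>\boldsymbol\alpha\cdot\boldsymbol z$ for every $\hat y$. The support of such a $\hat{\boldsymbol q}$ is not attainable for $\boldsymbol z$, so $F$ contains an obstruction of size at most $t$.

Lists free of these small obstructions are therefore attainable for $\boldsymbol z'$. Repeat the proof of Theorem 5 with these lists, thresholds $\boldsymbol z'$ and accuracy $\epsilon/2$. ∎

There are at most $k^t$ such obstructions. For fixed $\epsilon$, the coefficient of $d$ is thus at most $k^{\mathcal O(\log k)}$. In particular, the condition on $\epsilon$ in Theorem 3 cannot be relaxed to $\epsilon\le c$.

**Open problems.** We have not determined the first term of $m^*$ for $\epsilon>c/k^2$. We also do not know the best factor in front of $b_{\mathcal M}$ in Theorem 5. It cannot be a constant, because Brukhim et al. (2022) construct finite classes of Natarajan dimension $1$ and arbitrarily large DS dimension. Finally, our list rule samples from a large family of boxes, and we make no claim about its computational efficiency.

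## 6. Further Related Work

The work closest to Theorem 7 is that of Hanneke et al. (2026a) on learning with at most $\ell$ correct answers per input. They count realized products of label sets in a transductive game. For their generalized Natarajan dimension $d$, they obtain the sample bound $\mathcal O_\ell((d\log((d+1)(k+1)/\epsilon)+\log(2/\delta))/\epsilon)$. Counting shattered sets as a potential appears in Alon et al. (2021), and voting with shattered sets appears in Hanneke (2012). Simon (2015) and Hanneke (2016) reduce or remove logarithmic factors in binary classification by analyzing one predictor on the error region of another. Our rule combines these ideas by drawing a random box supported on the mistakes of its own recursive call. Its guarantee has no $\log(1/\epsilon)$ factor and no explicit dependence on the sizes of the forbidden sets.

Pabbaraju (2026), building on Hanneke et al. (2026b), determines the optimal sample complexity of multiclass and list learning in terms of DS dimensions. In our notation, this concerns the case where $\mathcal M$ consists of all sets of one size. Trauger et al. (2025) obtain Natarajan-type bounds for a family of $\{0,1\}$-valued losses. Neither work treats general costs with positive thresholds, or several objectives. Narasimhan et al. (2022) design consistent algorithms for multiclass problems with constraints on the confusion matrix, which is also the space in which our projection strategy operates.

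## Appendix A. High-Probability Elimination

**Proof of Lemma 9** For $n<t\le2n$, let $Z_t\in[0,1]$ be the probability, over the randomness of $A$ only, that $y_t\in Y\setminus A(S_{<t},x_t)$. Let $R_t=\mathbb E[Z_t\mid S_{<t}]$. The quantity to bound is $\frac1n\sum_tR_t$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E[e^{-Z_t}\mid S_{<t}]\le e^{-R_t/2}$. Therefore
$$\mathbb E\exp\Big(\tfrac12\sum_tR_t-\sum_tZ_t\Big)\le1.$$

Let $\mathcal G_t$ be the $\sigma$-field generated by the multiset of the first $t$ examples and by the later examples in order. Exchangeability and the hypothesis give $\mathbb E[Z_t\mid\mathcal G_t]\le K/t\le K/n$. Since $e^u\le1+2u$ on $[0,1]$, it follows that $\mathbb E[e^{Z_t}\mid\mathcal G_t]\le e^{2K/n}$.

Because $A$ ignores the order of its sample, $Z_s$ is $\mathcal G_t$-measurable for $s>t$. Conditioning successively on $\mathcal G_{n+1},\dots,\mathcal G_{2n}$ gives
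$$\mathbb E\exp\Big(\sum_tZ_t\Big)\le e^{2K}.$$
By the Cauchy–Schwarz inequality, the two displays imply $\mathbb E\exp(\frac14\sum_tR_t)\le e^K$. Markov's inequality completes the proof. ∎

## Appendix B. Lower Bounds

### B.1. Simulating label noise

A random deterministic labeling of a large set looks like label noise. This standard device is used, for example, by Ben-David and Urner (2014) and by Bressan et al. (2025a). We need the following form of it.

Let $\mathcal X=C\times\mathbb N$, where $C$ is a finite set of *cells*. A distribution $P$ on $C\times\mathcal Y$ is *compatible* with $\mathcal H$ if every cell has positive mass and $\mathcal H$ contains every function $f$ with $P(c,f(c,j))>0$ for all $c,j$.

**Lemma 16** *Suppose $m=m_{\mathcal H}^{\boldsymbol w,\boldsymbol z}(\epsilon,\delta)$ is finite. There is a randomized procedure that, given $m$ i.i.d. draws from any compatible $P$, returns a map $c\mapsto\boldsymbol\pi_c\in\Delta_{\mathcal Y}$ such that, with probability at least $1-2\delta$,*
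$$\mathbb E_{(c,y)\sim P}\big[\boldsymbol w(\boldsymbol\pi_c,y)\big]\le\boldsymbol z+2\epsilon\mathbf 1.\tag{4}$$

**Proof** Choose $n$ with $m/n\le\epsilon/2$ and $m^2/n+4r/(n\epsilon^2)\le\delta$. The procedure replaces each draw $(c,y)$ by $((c,j),y)$, with an independent uniform index $j\in[n]$. It runs the learner, extended arbitrarily to non-realizable samples, and obtains $h$. It returns as $\boldsymbol\pi_c$ the law of $h(c,j)$ for uniform $j\in[n]$.

Consider a second experiment. Draw all values $f(c,j)\sim P(\cdot\mid c)$ independently, so that $f\in\mathcal H$. Give the learner a sample from the realizable distribution $\mathcal D_f$ that puts mass $P(c)/n$ on $((c,j),f(c,j))$ for each $j\in[n]$. Conditioned on the $m$ indices being distinct, the samples in the two experiments have the same law. Their total variation distance is thus at most $m^2/n$.

In the second experiment, $L_{\mathcal D_f}^{\boldsymbol w}(h)\le\boldsymbol z+\epsilon\mathbf 1$ with probability at least $1-\delta$. Given the sample and $h$, the values of $f$ at unsampled points remain independent, with their original laws. The sampled points have total mass at most $m/n$. So $L_{\mathcal D_f}^{w_i}(h)$ has conditional mean within $m/n$ of $\mathbb E_P[w_i(\boldsymbol\pi_c,y)]$, and conditional variance at most $1/n$.

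By Chebyshev's inequality, these two losses differ by more than $\epsilon$ for some $i$ with probability at most $4r/(n\epsilon^2)$. Adding the three error probabilities proves the lemma. ∎

In the next three proofs we assume that the sample complexity $m$ is finite, and $\boldsymbol\pi$ denotes the output of this procedure.

### B.2. Proof of Proposition 11

*The cost.* Write $\star$ for the label $k$, and call the other labels *ordinary*. Let
$$s=\lfloor k/2\rfloor,\qquad z=\tfrac12(1-1/s),\qquad\theta=1/(6s^2).$$
For ordinary $\hat y,y$, define
$$w(\hat y,y)=\tfrac12\mathbb I\{\hat y\ne y\},\qquad w(\hat y,\star)=1,\qquad w(\star,y)=z+\theta,\qquad w(\star,\star)=0.$$

Let $F$ be a set of $s$ ordinary labels. We claim that every proper subset of $F\cup\{\star\}$ is attainable. The set $F$ is attained by predicting uniformly on $F$. It remains to consider $F'\cup\{\star\}$ with $F'\subset F$ and $|F'|=s-1$. For $s=1$ this is a singleton, which is attainable. For $s\ge2$, predict $\star$ with probability $3/4$, and otherwise predict uniformly on $F'$. The cost against $\star$ is $1/4\le z$. The cost against $y\in F'$ is
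$$\frac34(z+\theta)+\frac14\Big(z-\frac1{2s(s-1)}\Big)=z+\frac1{8s^2}-\frac1{8s(s-1)}\le z.$$

*The class.* For each set $F$ of $s$ ordinary labels, create $d$ *groups of type $F$*. Each group consists of $Q=128/\theta=768s^2$ cells. There are $g=d\binom{k-1}s$ groups in all. Add one background cell, and fix for it a set $F_0$ of $s$ ordinary labels.

A member of $\mathcal H$ chooses one *special* cell in each group and labels all its points $\star$. It labels the remaining points of a group of type $F$ arbitrarily from $F$, and the background points arbitrarily from $F_0$.

Let $J$ be an obstruction, and suppose $J^X\subseteq\mathcal H_{|X}$. Since $F_0$ is attainable, $X$ has no background point. If $X$ meets a group of type $F$, then $J\subseteq F\cup\{\star\}$, and the claim forces equality. So $X$ meets at most $d$ groups. It has at most one point in each group: two points in the same cell cannot be labeled $(\star,y)$ with $y$ ordinary, and two points in different cells cannot be labeled $(\star,\star)$. Hence $d_{w,z}(\mathcal H)\le d$.

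*The distribution.* Give mass $\nu=12\epsilon/g$ to each cell of each group. Their total mass is $12\epsilon Q\le2304k^2\epsilon<1$, and the background cell receives the rest. Choose the special cells independently and uniformly. The label is $\star$ in a special cell, and uniform on the relevant set $F$ or $F_0$ in every other cell. Each resulting distribution $P$ is compatible with $\mathcal H$.

Let $\beta_c=\boldsymbol\pi_c(\star)$. The expected cost in a non-special cell is at least $z+\theta\beta_c$. In a special cell it is $1-\beta_c\ge z+\frac12-\beta_c$. For a group $\Gamma$ with special cell $c^*$, define
$$U_\Gamma=\beta_{c^*}\,\mathbb I\Big\{\sum_{c\in\Gamma}\beta_c\le2/\theta\Big\}.$$
When the indicator is zero, we have $\theta\sum_{c\in\Gamma\setminus\{c^*\}}\beta_c\ge2-\theta\ge\beta_{c^*}$. So in either case the group contributes at least $\nu(\frac12-U_\Gamma)$ to the excess cost, and
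$$\mathbb E_P[w(\boldsymbol\pi_c,y)]-z\ge\nu\sum_\Gamma\big(\tfrac12-U_\Gamma\big).\tag{5}$$

*The estimate.* Suppose $m\le1/(96\nu)$. Call a group *exposed* if the sample hits its special cell or more than half of its cells. This event is determined by the sample. By a union bound and Markov's inequality, its probability is at most $m\nu+2m\nu\le1/32$.

Given the sample and $\boldsymbol\pi$, the special cell of an unexposed group is uniform among its unhit cells, of which there are at least $Q/2$. The conditional mean of $U_\Gamma$ is then at most $(2/\theta)/(Q/2)=1/32$. Therefore $\mathbb EU_\Gamma\le1/16$ for every group.

By Markov's inequality, $\sum_\Gamma U_\Gamma\le g/4$ with probability at least $3/4$. On that event the right side of (5) is at least $\nu g/4=3\epsilon$. This contradicts Lemma 16, since $2\delta\le1/2$. Hence $m>1/(96\nu)=g/(1152\epsilon)$. ∎

### B.3. Proof of Proposition 12

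*The instance.* Let $a=\lfloor k/5\rfloor$ and $n=\min\{a^2,\lfloor\log_2r\rfloor\}$. Choose a set of cells $C\subseteq[a]^2$ of size $n$. Select $5a$ distinct labels: *tags* $\tau_u$, *guesses* $g_u^{+},g_u^-$ and *signals* $y_v^+,y_v^-$, for $u,v\in[a]$.

For each $\sigma\in\{\pm1\}^C$, extended by zero to $[a]^2$, define a cost by
$$w_\sigma(g_u^\xi,\tau_u)=\frac14,\qquad w_\sigma(g_u^\xi,y_v^\zeta)=\frac14+\frac{\sigma_{uv}(\zeta-\xi)}8\qquad(\xi,\zeta\in\{\pm1\}).$$
All other off-diagonal entries equal $1$, and the diagonal is zero. There are $2^n\le r$ such costs, and we repeat one of them to obtain exactly $r$. All thresholds equal $1/4$.

Let $\mathcal H$ consist of all functions whose values in each cell $(u,v)$ lie in $F_{uv}=\{\tau_u,y_v^+,y_v^-\}$.

Each $F_{uv}$ is attainable. Given $\boldsymbol q\in\Delta_{F_{uv}}$, predict $g_u^\xi$, where $\xi$ has the law of the sign of the label conditioned on the label being a signal. If signals have probability zero, take any $\xi$. Every objective then equals $1/4$. So no point can receive all the labels of an obstruction, and $d_{\boldsymbol w,\boldsymbol z}(\mathcal H)=0$.

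*Reduction to estimation.* Let $\eta=256\epsilon\le1/2$. For $\omega\in\{\pm1\}^C$, let $P_\omega$ choose a uniform cell $c=(u,v)$. The label is $\tau_u$ with probability $1/2$, and $y_v^\zeta$ with probability $(1+\eta\omega_c\zeta)/4$. This distribution is compatible with $\mathcal H$.

In cell $c=(u,v)$, predicting $g_u^\xi$ has expected $w_\sigma$-cost $\frac14+\sigma_c(\eta\omega_c-\xi)/16$. Every other prediction costs $1$ against the tag or against both signals. Its expected cost is therefore at least $\frac12\ge\frac14+\sigma_c\eta\omega_c/16$. Setting $e_c=\boldsymbol\pi_c(g_u^+)-\boldsymbol\pi_c(g_u^-)$, we obtain
$$\max_\sigma\mathbb E_{P_\omega}[w_\sigma(\boldsymbol\pi_c,y)]-\frac14\ \ge\ \frac1{16n}\sum_{c\in C}|\eta\omega_c-e_c|\ \ge\ \frac{\eta\phi}{16}.$$
Here $\phi$ is the fraction of cells with $\mathrm{sign}(e_c)\ne\omega_c$, where $\mathrm{sign}(0)=1$. Thus (4) forces $\phi\le1/8$. For every $\omega$, it follows that
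$$\mathbb E\phi\le1/8+2\delta<1/4.\tag{6}$$

*The estimate.* We use Assouad's method (Tsybakov, 2009). If $\omega$ and $\omega'$ differ in one cell, then
$$\mathrm{KL}(P_\omega\|P_{\omega'})=\frac\eta{2n}\ln\frac{1+\eta}{1-\eta}\le\frac{2\eta^2}n.$$
Suppose $m\le n/(4\eta^2)$. By Pinsker's inequality, $P_\omega^m$ and $P_{\omega'}^m$ have total variation distance at most $1/2$. For uniform $\omega$, any estimate of a single $\omega_c$ is then wrong with probability at least $1/4$. This gives $\mathbb E\phi\ge1/4$, contradicting (6). Hence $m>n/(4\eta^2)=n/(2^{18}\epsilon^2)$. ∎

### B.4. Proofs of Proposition 13 and Lemma 14

**Proof of Proposition 13** Choosing $\boldsymbol p=\boldsymbol q$ gives $w_i^{\mathrm p}(\boldsymbol p,\boldsymbol q)=q_i(1-q_i)\le1/4$. So $\mathcal Y$ is attainable, and there are no obstructions.

Use a single cell. Let $P_\pm$ produce label $1$ with probability $\frac12\pm5\epsilon$, and label $2$ otherwise. Under $P_+$, the first objective exceeds $\frac14+2\epsilon$ if $\boldsymbol\pi(1)\le1/2$. Under $P_-$, the second objective exceeds $\frac14+2\epsilon$ if $\boldsymbol\pi(1)>1/2$. Lemma 16 therefore gives a test between $P_+^m$ and $P_-^m$ whose two error probabilities sum to at most $4\delta$.

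By the Bretagnolle–Huber inequality (Tsybakov, 2009), this sum is at least $\frac12\exp(-m\,\mathrm{KL}(P_+\|P_-))$. The claim follows from
$$\mathrm{KL}(P_+\|P_-)=10\epsilon\ln\frac{1+10\epsilon}{1-10\epsilon}\le400\epsilon^2.\qquad∎$$

**Proof of Lemma 14** Put mass $8\epsilon/n$ on each of the $n$ two-label points, and the remaining mass on the constant point. Choose the target uniformly from $\mathcal H$.

Condition on a sample that misses at least half of the two-label points, and on the learner's output. Switching all the unseen labels preserves the conditional law of the target. The losses before and after the switch sum to at least $4\epsilon$, also for a randomized predictor. So the learner fails with conditional probability at least $1/2$.

If $m\le n/(32\epsilon)$, Markov's inequality shows that such a sample occurs with probability at least $1/2$. This contradicts $\delta<1/4$. Moreover, the sample misses all $n$ points with probability $(1-8\epsilon)^m\ge e^{-16\epsilon m}$. Hence $\delta\ge\frac12e^{-16\epsilon m}$, which gives the second bound. ∎
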